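# Optimal Lock-Free Variance Reduction for Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lock-free parallel stochastic gradient method, threads read inconsistent values from a shared memory and over-write one another's updates. For an average of $n$ smooth non-convex functions, Zhao, Zhang and Li proved that the lock-free method AsySVRG has complexity $O(n^{2/3}/\epsilon)$. Recursive gradient estimators have since lowered $n^{2/3}$ to $\sqrt n$, but their asynchronous analyses do not cover over-writing. This paper gives a lock-free method, ClockVR, that attains the $\sqrt n$ rate when each write survives only with probability at least $\alpha$ and an adaptive scheduler delays reads by up to $\tau$ iterations. Its leading term matches the optimal sequential complexity, with a constant independent of $\alpha$ and $\tau$. This uses one private vector per thread. For threads that remember nothing between iterations, as in AsySVRG, we show that the optimal leading term is instead $\sqrt{n/\alpha}/\epsilon$.

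## 1 Introduction

Training a model on $n$ instances often amounts to solving
$$\min_{w\in\mathbb R^d}\ f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where $f_i$ is the loss on instance $i$. For neural networks and matrix factorization the losses are non-convex, and the usual target is a point with $\|\nabla f(w)\|^2\le\epsilon$. Let $L$ be the smoothness constant and $\Delta$ the initial objective gap.

The sequential complexity of this task is known. SVRG needs $O(n+n^{2/3}L\Delta/\epsilon)$ gradients (Reddi et al. 2016; Allen-Zhu and Hazan 2016). SPIDER and PAGE (Fang et al. 2018; Li et al. 2021), which use the recursive estimator of Nguyen et al. (2017), need $O(n+\sqrt nL\Delta/\epsilon)$. This is optimal even when every $f_i$ is $L$-smooth (Peng, Tang and Jia 2026).

Several parallel methods also reach $\sqrt n$. SYNTHESIS (Liu, Zhang and Liu 2022) has complexity $O(n+\sqrt n(\tau+1)d/\epsilon)$ in shared memory with delay $\tau$. Freya PAGE (Tyurin, Gruntkowska and Richtárik 2024) lets a server collect each mini-batch asynchronously. The best bound we know in terms of the delay is $O(n+(\sqrt n+\min\{\tau,n\})L\Delta/\epsilon)$, due to Jiang, Yu and Li (2026). In that result a server hands out exact iterates and receives every correction within $\tau$ steps. Randomly masked updates are covered by VR-MARINA (Gorbunov et al. 2021), but in synchronous rounds.

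A lock-free system such as Hogwild! (Recht et al. 2011) has neither a server nor rounds. In the model of Zhao and Li (2016), any coordinate of an update may be over-written without the writer being told, and it survives with probability at least $\alpha$. To our knowledge, the best bound for (1) in this model is still the $O(n^{2/3}/\epsilon)$ of Zhao, Zhang and Li (2017, Theorem 2). That bound treats $\alpha$ as a constant, and its stepsize condition requires $\tau=O(n^{1/3})$.

The obstacle is that a recursive estimator is a telescoping sum. Consecutive differences must share an endpoint, and each must be added with total weight one. Inconsistent reads break the first property, and lost writes break the second. We restore both with a shared counter that slows down near prescribed values and is itself subject to over-writing. With $p$ threads, and apart from an additive calibration cost $O(\alpha^{-1}\log(2d/\alpha))$, the results are as follows.

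- ClockVR has complexity
$$O\Big(n+\Big(\sqrt n+\frac{\tau+p}{\alpha}+\frac1{\alpha^3}\Big)\frac{L\Delta}{\epsilon}\Big).$$
The $\sqrt n$ term is optimal and is unaffected by delays and over-writing.
- With memoryless threads, its complexity is
$$O\Big(n+\Big(\sqrt{\frac n\alpha}+\frac\tau\alpha\Big)\frac{L\Delta}{\epsilon}\Big).$$
For constant $\alpha$, this is the optimal sequential rate for all $\tau=O(\sqrt n)$.
- Every memoryless method needs $\Omega(n+\sqrt{n/\alpha}\,L\Delta/\epsilon)$. Thus the second bound is tight for $\tau\le\sqrt{\alpha n}$, and the first is impossible without private memory.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_*=(\mathbb E\|Y\|^2)^{1/2}$ for a random vector. Throughout, $\kappa\le1/8$ is a sufficiently small positive absolute constant. The letter $C$ and the symbol $\lesssim$ involve only absolute constants that do not depend on $\kappa$. Constants in $O(\cdot)$ may depend on $\kappa$.

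**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

No bound on the gradients or on their variance is assumed.

The following lemma controls read errors. It is a pathwise relative of the ratio lemmas of Liu and Wright (2015) and Zhao, Zhang and Li (2017).

**Lemma 1.** Let $\tau\ge1$ be an integer, $\alpha>0$ and $\theta=\alpha/(16\tau)$. Let $\nu:\mathbb R\to[0,\infty)$ be $\theta$-Lipschitz. For real sequences $c_t,y_t$, put
$$Y_t=\frac1\alpha\sum_{j=(t-\tau)_+}^{t-1}|y_j|.$$
If $|c_{j+1}-c_j|\le|y_j|/\alpha$ and $|y_j|\le\nu(c_j)+\theta Y_j$ for all $j<t$, then $\theta Y_t\le\nu(c_t)/8$.

*Proof.* Use induction on $t$, starting from $Y_0=0$. For $(t-\tau)_+\le j<t$ we have $|c_j-c_t|\le Y_t$, and hence
$$|y_j|\le\tfrac98\nu(c_j)\le\tfrac98(\nu(c_t)+\theta Y_t).$$
Summing over $j$ gives $\theta Y_t\le\frac9{128}(\nu(c_t)+\theta Y_t)$, which implies the claim. ∎

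## 3 ClockVR for Non-Convex Problems

Like AsySVRG, ClockVR alternates between a barrier, where the $p\le n$ threads compute a full gradient, and an inner loop with no locks and no waiting. The shared memory holds six vectors $u,x,g,v,h,z\in\mathbb R^d$ and a scalar clock $c$. Each thread has a private vector $q$, which it drains at a rate $\beta\in[\alpha,1]$. For $\beta=1$ the threads are memoryless.

**Parameters.** Set
$$m=\Big\lceil\max\Big\{(\alpha\beta n)^{1/4},\ 4\sqrt{\tfrac\tau\kappa},\ \tfrac1{\kappa^2\beta},\ \sqrt{\tfrac{\alpha p(1-\beta)}\beta}\Big\}\Big\rceil,\quad W=\frac{m^2}\alpha,\quad J=\Big\lceil\frac m\beta\Big\rceil,\quad\theta=\frac\alpha{16\tau}.$$
These choices give
$$\theta W\ge\frac1\kappa,\qquad\frac1m\le\kappa,\qquad J\le\frac{2m}\beta\le2\kappa^2m^2,\qquad\frac{p(1-\beta)}\beta\le W,\qquad mJW\ge n.\tag2$$

**Stages.** An inner loop follows a fixed list of stages, each with a type and a length.

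- A *cycle* is a Move stage followed by a Track stage, both of length $W$.
- A *block* is $m$ cycles followed by a Correct stage and a Copy stage, both of length $mW$.
- An inner loop consists of $J$ blocks. The last list is cut off when the whole run reaches $K$ cycles.

**Clock.** Number the stages of an inner loop $s=0,\dots,S-1$, and let $N_s$ be their lengths. Put $\mu_s=\theta N_s$, $\sigma_0=0$ and $\sigma_{s+1}=\sigma_s+\mu_s^3$. Let $\operatorname{dist}(c)$ be the distance from $c$ to $\{\sigma_0,\dots,\sigma_S\}$. The speed of the clock is
$$\nu(c)=\theta\min\big\{\max\{1,\operatorname{dist}(c)\},\ \mu_s^2\big\}\qquad\text{for }\sigma_s\le c<\sigma_{s+1},$$
and $\nu(c)=\theta$ elsewhere. This function is $\theta$-Lipschitz.

**Scaling.** For each memory cell we have an estimate $\tilde b\in[\alpha,1]$ of the probability that a write to it survives. Section 3.1 explains how to obtain it. To *add* $y$ to a cell means to issue the ordinary lock-free increment $y/\tilde b$.

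---

**Algorithm 1: ClockVR** (stepsize $\eta$, $K$ cycles)

Set $w=w_0$. Repeat the following until $K$ cycles have been run.

1. At a barrier, compute $\nabla f(w)$. Set $u=x=w$, $g=v=h=\nabla f(w)$, $z=0$, $c=0$, and every $q=0$.
2. Each thread repeats these steps.
   - Read the shared memory (hats denote the values read). If $\hat c\ge\sigma_S+1$, leave the inner loop.
   - If $\operatorname{dist}(\hat c)\ge1$, the iteration is *active*. In that case find $s$ with $\sigma_s<\hat c<\sigma_{s+1}$ and set $\omega=\nu(\hat c)/\mu_s^3$. Draw $i$ uniformly, compute $D=\nabla f_i(\hat u)-\nabla f_i(\hat x)$, and execute the line for stage $s$:
     - **Move:** add $-\omega\eta\,\hat g/\|\hat g\|$ to $u$ (zero if $\hat g=0$), and add $\theta(\hat g-\hat v)$ to $v$.
     - **Track:** add $\omega(D+\hat h+\hat z-\hat v)$ to $g$.
     - **Correct:** set $q\leftarrow q+\omega(D+\hat h-\hat g)$, add $\beta q$ to $z$, and set $q\leftarrow(1-\beta)q$.
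     - **Copy:** add $\theta(\hat u-\hat x)$ to $x$, and add $\theta(\hat g-\hat h)$ to $h$.
   - Whether active or not, add $\nu(\hat c)$ to $c$.
3. When all threads have left, set $w=u$.

---

Here $u$ is the iterate and $g$ estimates $\nabla f(u)$. The pair $(x,h)$ is a snapshot of $(u,g)$. The vector $v$ is a copy of $g$, so that Track need not use the vector it is changing. The vector $z$ accumulates the measured errors of past blocks and feeds them back.

The normalized step comes from SPIDER, and the nesting of two estimators from Zhou, Xu and Gu (2018). The private vector resembles error feedback (Stich, Cordonnier and Jaggi 2018), except that a thread does not know what was lost. Phase clocks are a familiar device in distributed computing (Angluin, Aspnes and Eisenstat 2008). Ours also sets the weight $\omega$ of each update.

We use the write and read sequences of Zhao, Zhang and Li (2017), applied to the whole shared memory $M$. Number the iterations of an inner loop $t=0,1,\dots$, and let $\delta_t$ be the increment issued by iteration $t$. Then
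$$M_{t+1}=M_t+B_t\delta_t,\qquad\hat M_t=M_{a(t)}+\sum_{j=a(t)}^{t-1}P_{t,j}\delta_j,\tag3$$
where $B_t$ and $P_{t,j}$ are diagonal $0$–$1$ matrices. A zero in $B_t$ marks an over-written coordinate. A read may include writes that do not survive. The read on which a thread leaves also obeys (3), but it writes nothing and is not numbered.

Let $\mathcal F_t$ contain the whole history before iteration $t$, together with the thread that performs it and that thread's read. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2.** $(t-\tau)_+\le a(t)\le t$, where $\tau\ge1$ is an integer.

**Assumption 3.** $\mathbb E_tB_t=B$ for a fixed matrix $B\succeq\alpha I$, where $\alpha>0$.

**Assumption 4.** Given $\mathcal F_t$, the index $i_t$ is uniform and independent of $B_t$.

These are Assumptions 2–4 of that paper, with conditioning on the whole history rather than on the current iterate and read only. The matrix $B$ is unknown, and the entries of $B_t$ may be correlated. The order of the threads, the delays and the matrices $P_{t,j}$ may depend on the history in any way.

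Until Section 3.1, suppose that each cell, with survival probability $b$, satisfies
$$|b/\tilde b-1|\le\kappa.\tag4$$
If iteration $t$ adds $y_t$ to a cell, the cell changes by $\xi_ty_t$, where
$$0\le\xi_t\le1/\alpha,\qquad|\mathbb E_t\xi_t-1|\le\kappa,\qquad\mathbb E_t\xi_t^2\le2/\alpha.\tag5$$
By (3), the read error in that cell is at most the quantity $Y_t$ of Lemma 1. For a shared vector, $\Xi_t$ denotes the diagonal matrix of these factors. For the clock, the factor is $\chi_t$ and its constant mean is $\lambda$.

Let $t_s$ be the first $t$ with $c_t\ge\sigma_s$. Stage $s$ consists of the iterations $t_s\le t<t_{s+1}$, and $A_s$ is the set of active ones. Lemmas 2–5 are proved in the Appendix.

**Lemma 2.**

(a) No thread leaves before $t_S$. Each $t\in A_s$ executes the line of stage $s$ and satisfies $(t-\tau)_+\ge t_s$. In particular, it reads without error every vector that stage $s$ does not write.

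(b) The expected number of iterations in the inner loop is at most $C\lambda^{-1}\sum_sN_s$. This holds even if (4) fails.

(c) For $t\in A_s$ we have $\omega_t\le1/N_s$. Moreover,
$$\sum_{t\in A_s}\chi_t\omega_t=1-\rho_s\ \text{ with }\ 0\le\rho_s\le4\mu_s^{-3},\qquad\mathbb E_{t_s}\sum_{t\in A_s}\omega_t^2\le\frac2{N_s}.$$

Consequently, a stage acts like a single sequential instruction with a small error.

**Lemma 3.**

(a) Suppose each $t\in A_s$ adds $\omega_ty_t$ to a shared vector, where $y_t$ is determined by $\mathcal F_t$ and $i_t$. Suppose $\mathbb E_ty_t=\bar y$ and $\mathbb E_t\|y_t-\bar y\|^2\le V^2$, with $\bar y$ and $V$ determined at time $t_s$. Then the stage changes the vector by $A\bar y+\psi$, where $A$ is a random diagonal matrix and
$$\|A-I\|\le4\kappa,\qquad\mathbb E_{t_s}\psi=0,\qquad\mathbb E_{t_s}\|\psi\|^2\lesssim\frac{\|\bar y\|^2+V^2}{\alpha N_s}.$$

(b) A Move stage multiplies $\|g-v\|_*$ by at most $C\kappa^3$. A Copy stage multiplies $\|u-x\|_*$ and $\|g-h\|_*$ by at most $C\kappa^3/m^3$.

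Now fix an inner loop and condition on its start. Let $u_j,x_j,g_j,h_j,z_j$ be the values after block $j$, with index $0$ for the initial values. Put $\ell=L\eta$ and
$$H_j=\|u_j-x_{j-1}\|,\qquad r_j=\nabla f(u_j)-\nabla f(x_{j-1})+h_{j-1}-g_j.$$
The vector $r_j$ is what the Correct stage of block $j$ measures.

**Lemma 4.** A Move stage changes $u$ by a vector of $\|\cdot\|_*$-norm at most $C\eta$. At the start of every stage, $\|u-x\|_*\lesssim m\eta$. Furthermore,
$$\|u_j-x_j\|_*\lesssim\eta/m^2,\qquad\big\|\max_jH_j\big\|_*\lesssim m\eta.$$

**Lemma 5.** There is a fixed diagonal matrix $\Lambda$ with $\|\Lambda-I\|\le3\kappa$ such that $\psi_j=z_j-\Lambda\sum_{l\le j}r_l$ satisfies
$$\|\psi_j\|_*\lesssim\ell+\kappa\max_{l\le j}\|r_l\|_*.$$

We combine these bounds to show that errors do not build up between barriers.

**Lemma 6.** At the start of every cycle, $\|g-\nabla f(u)\|_*\lesssim\ell$.

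*Proof.* As a function of the current memory, define
$$e=g-\big[\nabla f(u)-\nabla f(x)+h+z\big].$$
Let $R$ be the largest of the numbers $\|z_j\|_*$ and of the values of $\|e\|_*$ and $\|g-v\|_*$ at the starts and ends of cycles. Applying Lemmas 3–5 stage by stage shows that $R$ is finite. Put $G=\ell+\kappa R$.

*One cycle.* Mark the values at the end of the cycle with $+$. The vectors $x,h,z$ do not change, and Lemma 3(b) gives $\|g-v^+\|_*\lesssim\kappa R$. The Track stage satisfies the conditions of Lemma 3(a) with $V=L\|u^+-x\|$ and
$$\bar y=\nabla f(u^+)-\nabla f(x)+h+z-v^+=\big[\nabla f(u^+)-\nabla f(u)\big]+(g-v^+)-e.$$
By Lemma 4, $\|V\|_*\lesssim m\ell$ and $\|\bar y\|_*\le\|e\|_*+CG$. Since $\alpha W=m^2$ and $1/m\le\kappa$,
$$\|g^+-g-\bar y\|_*\lesssim\kappa\|\bar y\|_*+\frac{\|\bar y\|_*+m\ell}m\lesssim G.$$
We have $e^+=(g-v^+)+(g^+-g-\bar y)$ and $g^+-v^+=e^++\bar y$. Therefore
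$$\|e^+\|_*\lesssim G,\qquad\|g^+-v^+\|_*\le\|e\|_*+CG.\tag6$$

*One block.* Let $e_j$ be the value of $e$ after the last cycle of block $j$. Then $r_j=-e_j-z_{j-1}$, so $\|r_j\|_*\le2R$, and Lemma 5 gives $\|\psi_j\|_*\lesssim G$. The definition of $\psi_j$ yields
$$z_j=(I-\Lambda)z_{j-1}-\Lambda e_j+\psi_j-\psi_{j-1}.$$
Since $\|I-\Lambda\|\le3/8$ and $z_0=0$, this and (6) give $\|z_j\|_*\lesssim G$ for all $j$.

Before the Copy stage, $\|g_j-h_{j-1}\|_*\le L\|H_j\|_*+2R\lesssim m\ell+R$. By Lemmas 3(b) and 4, the copying error
$$\pi_j=(g_j-h_j)-\big(\nabla f(u_j)-\nabla f(x_j)\big)$$
satisfies $\|\pi_j\|_*\lesssim G/m^2$. The next block starts with $e=\pi_j-z_j$, which has norm at most $CG$.

*Closing the bound.* Initially $e=0$ and $g=v$. So $\|e\|_*\lesssim G$ at the start and end of every cycle. By (6) the same holds for $\|g-v\|_*$, because Correct and Copy change neither $g$ nor $v$. Hence $R\le C(\ell+\kappa R)$. For $\kappa\le1/(2C)$ this gives $R\lesssim\ell$ and $G\lesssim\ell$.

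*The snapshot error.* The definitions of $r_j$ and $\pi_j$ give
$$h_j-\nabla f(x_j)=h_{j-1}-\nabla f(x_{j-1})-r_j-\pi_j.$$
Since $h_0=\nabla f(x_0)$,
$$h_j-\nabla f(x_j)=-\Lambda^{-1}(z_j-\psi_j)-\sum_{l\le j}\pi_l.$$
By (2), its norm is at most $C(\ell+J\ell/m^2)\lesssim\ell$. During the cycles of block $j+1$,
$$g-\nabla f(u)=e+z_j+\big(h_j-\nabla f(x_j)\big),$$
and all three terms have now been bounded. ∎

**Theorem 1.** Suppose Assumptions 1–4 and (4) hold. Let $u^{(k)}$ be the value of $u$ after $k$ cycles of the run. Then
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(u^{(k)})\|\le\frac{2\Delta}{\eta K}+CL\eta.$$
For $\eta=\sqrt{\Delta/(LK)}$, the right side is $O(\sqrt{L\Delta/K})$.

*Proof.* Let $u=u^{(k)}$ and $g$ be the values at the start of cycle $k+1$, whose Move stage begins at $t_s$. Put $\bar y=-\eta g/\|g\|$, or $\bar y=0$ if $g=0$. Then
$$\langle\nabla f(u),\bar y\rangle\le-\eta\|g\|+\eta\|g-\nabla f(u)\|\le-\eta\|\nabla f(u)\|+2\eta\|g-\nabla f(u)\|.$$
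Lemma 3(a) with $V=0$ gives $u^{(k+1)}=u+A\bar y+\psi$. By smoothness,
$$\mathbb E_{t_s}f(u^{(k+1)})\le f(u)-(1-4\kappa)\eta\|\nabla f(u)\|+2\eta\|g-\nabla f(u)\|+CL\eta^2.$$
Taking expectations and using Lemma 6 and $4\kappa\le1/2$, we obtain
$$\frac\eta2\,\mathbb E\|\nabla f(u^{(k)})\|\le\mathbb Ef(u^{(k)})-\mathbb Ef(u^{(k+1)})+CL\eta^2.$$
Only Move stages change $u$, so the sum over $k$ telescopes. ∎

### 3.1 Computation Complexity

We charge $n$ for each barrier and $1$ for each inner iteration, including inactive and over-written ones. An iteration uses at most two component gradients and $O(d)$ further operations, as in AsySVRG. The $p$ final reads of an inner loop are absorbed in the cost of the barrier.

Theorem 1 bounds the gradient norm rather than its square, and it assumes (4). To handle both points, repeat the following trial until it returns a point.

1. Clear the memory and run $O(\alpha^{-1}\log(2d/\alpha))$ iterations that issue the increment $1$ to every cell. At a barrier, set each $\tilde b$ to the larger of $\alpha$ and the fraction that survived.
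2. Take $K=\lceil CL\Delta/\epsilon\rceil$ and $\eta=\sqrt{\Delta/(LK)}$. Draw $k^*$ uniformly from $\{0,\dots,K-1\}$, independently of the system. Run Algorithm 1 from $w_0$ for $k^*$ cycles.
3. Compute $\nabla f(w)$, and return $w$ if $\|\nabla f(w)\|^2\le\epsilon$.

**Theorem 2.** Suppose Assumptions 1–4 hold and $0<\epsilon\le L\Delta$. With probability one, this procedure returns a point with $\|\nabla f(w)\|^2\le\epsilon$. Its expected complexity, summed over all threads, is
$$O\Big(n+\frac1\alpha\log\frac{2d}\alpha+W\frac{L\Delta}\epsilon\Big),\qquad
W=\begin{cases}O\big(\sqrt n+(\tau+p)/\alpha+\alpha^{-3}\big),&\beta=\alpha,\\[2pt]O\big(\sqrt{n/\alpha}+\tau/\alpha\big),&\beta=1.\end{cases}$$

*Proof.* Condition on the history before a trial. By Assumption 3, each of the $6d+1$ counts in step 1 is binomial with success probability at least $\alpha$. The multiplicative Chernoff bound and a union bound show that (4) fails with probability at most $\alpha/4$.

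Suppose (4) holds. Until its last cycle ends, the shortened run has the same law as a run of $K$ cycles. For a large enough constant in $K$, Theorem 1 gives $\mathbb E\|\nabla f(u^{(k^*)})\|\le\sqrt\epsilon/2$. By Markov's inequality, a trial therefore succeeds with probability at least $\frac34\cdot\frac12$.

The stage lengths in a trial sum to at most $4KW$. We have $\lambda\ge1/2$ under (4), and $\lambda\ge\alpha$ always. By Lemma 2(b), the expected number of iterations in step 2 is at most $CKW(2+\frac\alpha4\cdot\frac1\alpha)$. The barriers cost $O(n+nK/(mJ))$, which is $O(n+KW)$ by (2).

The expected number of trials is at most $8/3$, which proves the complexity bound. The two estimates of $W$ follow from the definition of $m$. ∎

The average complexity of a thread is this total divided by $p$. If $B$ is known to the accuracy (4), step 1 and the logarithmic term can be dropped.

## 4 Lower Bounds for Non-Convex Problems

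We use two known results. Both hold for $\epsilon\le c_0L\Delta$, where $c_0>0$ is an absolute constant.

**Fact 1** (Peng, Tang and Jia 2026, Theorem 3.1). There are absolute constants $n_0$ and $\delta_0>0$ with the following property. Let $n\ge n_0$. Suppose a randomized sequential algorithm finds a point with $\|\nabla f\|^2\le\epsilon$ with probability at least $1-\delta_0$, on all problems satisfying Assumption 1 in all dimensions. Then it needs a budget of $\Omega(n+\sqrt nL\Delta/\epsilon)$ component queries.

**Fact 2** (Carmon et al. 2020). There is an $L$-smooth function $F$ on $\mathbb R^{d'}$, with $d'=\Omega(L\Delta/\epsilon)$ and $F(0)-\inf F\le\Delta$, that has two properties. If $w$ is supported on the first $k$ coordinates, then $\nabla F(w)$ is supported on the first $k+1$. If the last coordinate of $w$ is zero, then $\|\nabla F(w)\|^2>\epsilon$.

A parallel method can be simulated sequentially, so Fact 1 shows that the term $\sqrt nL\Delta/\epsilon$ in Theorem 2 is optimal. For $\beta=1$ more can be said.

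Call a method *memoryless* if it has the following form. A barrier evaluates at most one full gradient and may then reset the shared memory, which can have any size. An inner iteration evaluates at most two component gradients, and their values affect the rest of the run only through its increment $\delta_t$. The output is chosen at a barrier. Hogwild!, AsySVRG and ClockVR with $\beta=1$ are memoryless.

A method is *zero-respecting* if, started at $0$, it queries and outputs only points supported on coordinates that were nonzero in gradients that have reached it.

**Theorem 3.** There is an absolute constant $c_1>0$ such that the following holds for $\alpha n\ge n_0$ and $\epsilon\le c_1L\Delta$. Suppose a memoryless method finds a point with $\|\nabla f\|^2\le\epsilon$ with probability at least $1-c_1$ whenever Assumptions 1–4 hold. Then its worst-case expected complexity is
$$\Omega\Big(n+\sqrt{\frac n\alpha}\,\frac{L\Delta}\epsilon\Big).$$
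If the method is zero-respecting, this complexity is also $\Omega(\min\{n,\tau\}L\Delta/\epsilon)$.

*Proof.* Let $\mathcal C$ be the worst-case expected complexity, and put $n'=\lfloor\alpha n\rfloor$. Given a problem $F$ with $n'$ components, repeat each component $\lfloor n/n'\rfloor$ times and pad with zero functions to reach $n$ components. The resulting objective is $f=\vartheta F$ with $\vartheta\in[1/2,1]$. It satisfies Assumption 1, and $\|\nabla f\|^2\le\epsilon$ implies $\|\nabla F\|^2\le4\epsilon$.

Run the method with $a(t)=t$, where $B_t=I$ with probability $\alpha$ and $B_t=0$ otherwise, independently. A sequential simulator can draw $B_t$ first and skip the gradient evaluations when $B_t=0$, because they have no effect on the run. A full gradient costs the simulator only $n'\le\alpha n$ queries. It therefore makes at most $2\alpha\mathcal C$ queries in expectation.

Stop the simulator after $2\alpha\mathcal C/c_1$ queries. By Markov's inequality it fails with probability at most $2c_1$. For $c_1\le\min\{\delta_0/2,c_0/4\}$, Fact 1 gives $\alpha\mathcal C=\Omega(n'+\sqrt{n'}L\Delta/\epsilon)$, which is the first claim.

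The second claim is the usual chain argument for delays (compare Arjevani, Shamir and Srebro 2020). Let every $f_i$ be the function of Fact 2. Take $B_t=I$, $P_{t,j}=0$ and $a(t)=(t-\tau)_+$. Among $\tau$ consecutive iterations none sees another, so together they reveal at most two new coordinates. A barrier, together with the incomplete group before it, reveals at most three. Reaching coordinate $d'$ thus costs at least $d'\min\{n,\tau\}/3$. ∎

Gradient descent costs $O(nL\Delta/\epsilon)$ and covers the case $\tau>n$. So for each fixed $\alpha$, and apart from calibration, the complexity of zero-respecting memoryless methods is $\Theta(n+(\sqrt n+\min\{n,\tau\})L\Delta/\epsilon)$.

## 5 Conclusion

Under inconsistent reads and over-writing, the factor $n^{2/3}$ in the complexity of AsySVRG can be replaced by the optimal $\sqrt n$. In the leading term, over-writing costs a factor of order $\alpha^{-1/2}$ for memoryless threads, and only an absolute constant for threads that keep one private vector. We have not shown that the dependence of the lower-order terms on $\alpha$ and $p$ is optimal. Like AsySVRG, the method computes full gradients at barriers. Its constants have not been optimized, and we report no experiments.

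## Appendix

### Proof of Lemma 2

Iteration $t$ adds $y_t=\nu(\hat c_t)$ to the clock, and $|y_t-\nu(c_t)|\le\theta Y_t$. Lemma 1 gives $\theta Y_t\le\nu(c_t)/8$, so
$$\tfrac78\nu(c_t)\le y_t\le\tfrac98\nu(c_t).$$
Since $\theta/\alpha\le1/16$, we also have $0\le\theta(c_{t+1}-c_t)\le\nu(c_t)/8$. Hence $\hat c_t$ and all $c_j$ with $(t-\tau)_+\le j\le t+1$ lie within distance
$$\frac{\nu(c_t)}{8\theta}\le\frac18\max\{1,\operatorname{dist}(c_t)\}\tag7$$
of $c_t$.

(a) If $\operatorname{dist}(\hat c_t)\ge1$, then (7) forces $\operatorname{dist}(c_t)\ge7/8$. The radius in (7) is then smaller than $\operatorname{dist}(c_t)$, so all the listed values lie in the same interval $(\sigma_s,\sigma_{s+1})$. Thus the iteration identifies its stage correctly, and $(t-\tau)_+\ge t_s$. By (3), a vector that the stage does not write is read exactly. The same argument shows that a read $\hat c\ge\sigma_S+1$ implies $c_t>\sigma_S$.

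(b) If iteration $t$ is inactive, (7) forces $\operatorname{dist}(c_t)<8/7$. Every point of $[c_t,c_{t+1}]$ is then at distance less than $2$ from some $\sigma_s$. Together with (a), this shows that the clock never exceeds $\sigma_S+2$.

Let $\Phi(c)=\int_0^c dy/\nu(y)$. On $[c_t,c_{t+1}]$ we have $\nu\le\frac98\nu(c_t)$, so $\Phi(c_{t+1})-\Phi(c_t)\ge\frac79\chi_t$. Also,
$$\Phi(\sigma_S+2)\le\frac2\theta+\frac1\theta\sum_s(\mu_s+2+4\log\mu_s)\lesssim\sum_sN_s.$$
Summing over $t$ and using $\mathbb E_t\chi_t=\lambda$ proves (b). In particular, the inner loop ends almost surely.

(c) For $t\in A_s$ we have $\omega_t\le\theta\mu_s^2/\mu_s^3=1/N_s$. The intervals $[c_t,c_{t+1}]$ with $t\in A_s$ have disjoint interiors and lie in $(\sigma_s,\sigma_{s+1})$. They cover $[\sigma_s+2,\sigma_{s+1}-2]$, because the interval of an inactive iteration does not meet that set. Their lengths are $\mu_s^3\chi_t\omega_t$, which gives the bound on $\rho_s$.

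Taking expectations gives $\lambda\,\mathbb E_{t_s}\sum_{t\in A_s}\omega_t\le1$. The last claim follows from $\lambda\ge1/2$ and $\omega_t\le1/N_s$. ∎

### Proof of Lemma 3

(a) Put $\Lambda=\mathbb E_t\Xi_t/\lambda$. This matrix does not depend on $t$, and $\|\Lambda-I\|\le3\kappa$ by (5). By Lemma 2(c), the change of the vector is
$$\sum_{t\in A_s}\omega_t\Xi_ty_t=(1-\rho_s)\Lambda\bar y+\psi,\qquad\psi=\sum_{t\in A_s}\omega_t(\Xi_ty_t-\chi_t\Lambda\bar y).$$
Since $\mu_s\ge1/\kappa$, the matrix $A=(1-\rho_s)\Lambda$ satisfies $\|A-I\|\le3\kappa+8\kappa^3\le4\kappa$.

The weight $\omega_t$ and the event $t\in A_s$ are $\mathcal F_t$-measurable. By Assumption 4, the terms of $\psi$ are martingale differences. By (5), their conditional second moments are at most $C\omega_t^2(\|\bar y\|^2+V^2)/\alpha$. Lemma 2(c) completes the proof of (a).

(b) Fix one coordinate of $v-g$ in a Move stage, or of $x-u$ or $h-g$ in a Copy stage, and call it $e_t$. The target of the copy is constant during the stage, and active iterations read it exactly. So $e_{t+1}=e_t-\theta\xi_t\hat e_t$ for $t\in A_s$, and $e_{t+1}=e_t$ otherwise.

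Apply Lemma 1 from time $t_s$, with the function $\theta|\cdot|$ in place of $\nu$. Its conditions hold by Lemma 2(a). It gives $|\hat e_t-e_t|\le|e_t|/8$ for $t\in A_s$. Since $\theta\xi_t\le1/16$,
$$e_{t+1}^2\le(1-\tfrac78\theta\xi_t)\,e_t^2.$$
Whatever the correlation between $\xi_t$ and $\chi_t$, (5) gives
$$\mathbb E_t\big[(1-\tfrac78\theta\xi_t)\exp(\theta\chi_t/4)\big]\le\mathbb E_t\big[1-\tfrac78\theta\xi_t+\tfrac12\theta\chi_t\big]\le1.$$
Thus $e_t^2\exp\big(\frac\theta4\sum_{j\in A_s,\,j<t}\chi_j\big)$ is a nonnegative supermartingale during the stage. Lemma 2(c) gives $\sum_{j\in A_s}\chi_j\ge N_s/2$. By optional stopping,
$$\mathbb E_{t_s}e_{t_{s+1}}^2\le\exp(-\mu_s/8)\,e_{t_s}^2\lesssim\mu_s^{-6}e_{t_s}^2.$$
Sum over coordinates, and use $\mu_s\ge1/\kappa$ for Move and $\mu_s\ge m/\kappa$ for Copy. ∎

### Proof of Lemma 4

Apply Lemma 3(a) with $\|\bar y\|\le\eta$, $V=0$ and $\alpha N_s=m^2$. A Move stage changes $u$ by a vector of norm at most $2\eta$, plus a term of $\|\cdot\|_*$-norm at most $C\eta/m$. This is the first claim. Summing over the $m$ cycles of block $j$ gives
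$$H_j\le2m\eta+H_j',\qquad\|H_j'\|_*\le C\eta+\|u_{j-1}-x_{j-1}\|_*.$$
Lemma 3(b) gives $\|u_j-x_j\|_*\le C\kappa^3m^{-3}\|H_j\|_*$. Since $u_0=x_0$ and $\kappa$ is small, induction yields
$$\|H_j'\|_*\lesssim\eta,\qquad\|H_j\|_*\lesssim m\eta,\qquad\|u_j-x_j\|_*\lesssim\eta/m^2.$$
Summing over fewer cycles gives the bound on $\|u-x\|_*$ inside a block. Finally, by (2),
$$\big\|\max_jH_j\big\|_*\le2m\eta+\Big(\sum_j\|H_j'\|_*^2\Big)^{1/2}\lesssim(m+\sqrt J)\eta\lesssim m\eta.\qquad∎$$

### Proof of Lemma 5

All sums over $t$ below run over the active iterations of the Correct stages of blocks $1,\dots,j$. Let $l(t)$ be the block containing $t$, and put $\bar r=\max_{l\le j}\|r_l\|_*$.

By Lemma 2(a), iteration $t$ feeds $\omega_t(r_{l(t)}+\zeta_t)$ into its thread's private vector, where $\mathbb E_t\zeta_t=0$ and $\|\zeta_t\|\le2LH_{l(t)}$. A Correct stage has length $m^3/\alpha$, and $r_l$ and $H_l$ are determined at its start. Lemma 2(c), Lemma 4 and (2) therefore give
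$$S_\zeta:=\mathbb E\sum_t\omega_t^2\|\zeta_t\|^2\lesssim\frac{J\alpha}{m^3}\,m^2\ell^2\lesssim\frac\alpha\beta\,\ell^2,$$
$$S_r:=\mathbb E\sum_t\omega_t^2\|r_{l(t)}\|^2\lesssim\frac{J\alpha}{m^3}\,\bar r^2\lesssim\alpha\kappa^2\bar r^2.$$

*The vectors sent.* Let $o_t=\beta q$ be the vector that iteration $t$ adds to $z$. We claim that
$$\mathbb E\sum_t\|o_t\|^2\le2\beta S_\zeta+2S_r.\tag8$$
By linearity, split every private vector and every $o_t$ into a part fed by the terms $\omega_t\zeta_t$ and a part fed by the terms $\omega_tr_{l(t)}$. Write $o_t=o_t'+o_t''$ accordingly.

For the first part, consider the sum of its squared norms over all threads. The thread is chosen before $i_t$, so feeding raises this sum by $\omega_t^2\mathbb E_t\|\zeta_t\|^2$ in conditional expectation. Draining lowers it by $(2\beta-\beta^2)\|o_t'\|^2/\beta^2\ge\|o_t'\|^2/\beta$. The sum starts at zero and stays nonnegative, so $\mathbb E\sum_t\|o_t'\|^2\le\beta S_\zeta$.

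For the second part, the outputs of each thread are the convolution of its inputs with the weights $\beta(1-\beta)^k$, $k\ge0$. These weights sum to one, so Young's inequality gives $\mathbb E\sum_t\|o_t''\|^2\le S_r$. This proves (8).

*The vectors not yet sent.* Let $Q$ be the sum of the private vectors after block $j$. In each private vector, the past inputs have coefficients $(1-\beta)^k$, $k\ge1$. Hence, for every schedule,
$$\|Q\|\le\frac{p(1-\beta)}\beta\cdot\frac1{mW}\max_{l\le j}\big(\|r_l\|+2LH_l\big).$$
By (2) and Lemma 4,
$$\|Q\|_*\lesssim\frac{\sqrt J\,\bar r+m\ell}m\lesssim\kappa\bar r+\ell.\tag9$$

*The decomposition.* Let $\Xi_t$ be the factor matrix of $z$ and put $\Lambda=\mathbb E_t\Xi_t/\lambda$, so that $\|\Lambda-I\|\le3\kappa$. Let $\rho^{(l)}\le4/m^3$ be the deficit in Lemma 2(c) for the Correct stage of block $l$. We have
$$z_j=\sum_t\Xi_to_t,\qquad\sum_to_t=\sum_t\omega_t(r_{l(t)}+\zeta_t)-Q.$$
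Therefore
$$\psi_j=\sum_t(\Xi_t-\lambda\Lambda)o_t+\Lambda\sum_t\omega_t\big(\lambda\zeta_t+(\lambda-\chi_t)r_{l(t)}\big)-\Lambda\sum_{l\le j}\rho^{(l)}r_l-\lambda\Lambda Q.$$
The first two sums are martingales, by Assumptions 3 and 4.

- By (5) and (8), the first has second moment at most $C(\beta S_\zeta+S_r)/\alpha\lesssim\ell^2+\kappa^2\bar r^2$.
- The second has second moment at most $C(S_\zeta+S_r/\alpha)\lesssim\ell^2+\kappa^2\bar r^2$, because $\beta\ge\alpha$.
- The third term has $\|\cdot\|_*$-norm at most $CJm^{-3}\bar r\lesssim\kappa\bar r$.
- The last term is bounded by (9).

Adding the four bounds gives $\|\psi_j\|_*\lesssim\ell+\kappa\bar r$. ∎
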